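\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{latexsym,amssymb,amsmath}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\qed}{\mbox{}\hfill$\Box$\medskip}
\newcommand{\convd}{\stackrel{\mathcal{D}}{\to}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cL}{\mathcal{L}}

\title{Maxima of Dirichlet matrices on the Birkhoff polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take a random $n\times n$ doubly stochastic matrix with density proportional to $\prod x_{ij}^{\alpha_n-1}$. This is an array of independent gamma variables conditioned on all its row and column sums. We show that its largest entry $M_n$ has a Gumbel limit, with explicit normalisation, whenever $n\alpha_n\to\infty$. For the uniform distribution on doubly stochastic matrices, $nM_n-2\log n$ converges to the Gumbel law. In this range, the normalisation of the unconditioned gamma array remains valid if and only if $n\alpha_n/\log^2n\to\infty$.

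If $n\alpha_n$ tends to a finite limit $\theta$ larger than an absolute constant, the limit is Weibull with index $2\theta-1$. Both results follow from a local limit theorem for finitely many entries, which is uniform in the shape parameter once $n\alpha_n$ exceeds that constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $G(x)=\exp(-e^{-x})$ be the Gumbel distribution function. The largest of $N$ independent unit exponential variables, centered at $\log N$, converges weakly to $G$. This is the simplest case of the classical theory for i.i.d.\ sequences; see \citet{resnick}. In a triangular array the common distribution changes with $N$, and the limit depends on how fast it changes.

\citet{ach} and \citet{my} obtained limit laws when each variable of the array is a sum of a growing number of i.i.d.\ terms. \citet{bdm08} took $N$ independent Gamma$(\alpha_N,1)$ variables. They found Gumbel limits when $N\alpha_N\to\infty$, and other limits when $N\alpha_N$ has a finite limit. On dividing the variables by their sum, they obtained the corresponding results for Dirichlet vectors. The equiprobable multinomial had been treated by \citet{bdm07}. In these two dependent models, the dependence comes from a single linear constraint.

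We study a square array of gamma variables in which every row sum and every column sum is fixed. Let $\mathcal B_n$ be the Birkhoff polytope of $n\times n$ matrices with nonnegative entries and all row and column sums equal to $1$. Let $X=(X_{ij})$ have density proportional to
\begin{equation}\label{eq:model}
\prod_{i,j=1}^n x_{ij}^{\alpha_n-1}
\end{equation}
with respect to $(n-1)^2$-dimensional volume on $\mathcal B_n$, and put
$$\theta_n=n\alpha_n,\qquad M_n=\max_{i,j}X_{ij}.$$
Thus $\theta_nX$ is an array of i.i.d.\ Gamma$(\alpha_n,1)$ variables conditioned to have all row and column sums equal to their mean $\theta_n$. For $n\ge2$ the model can exist only if $\theta_n>1$. Indeed, near a permutation matrix $\mathcal B_n$ is a cone, on which \eqref{eq:model} is comparable to a homogeneous function of degree $(n^2-n)(\alpha_n-1)$. There are now $2n-1$ independent constraints, and division by a sum no longer produces the law. Rescaling the rows and columns of a gamma array, as in \citet{mccullagh}, is a different construction, which we do not treat.

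When $\alpha_n=1$, $X$ is a uniformly chosen doubly stochastic matrix. \citet{cm} found the asymptotic volume of $\mathcal B_n$. Using their formula, \citet{cds} showed that the entries in a small submatrix of $nX$ are close to independent exponential variables, and that
$$P[nM_n>(2+\delta)\log n]\to0\qquad\text{for every }\delta>0.$$
Comparisons with independent entries also underlie the circular law of \citet{nguyen}, and the results of \citet{barvinok} and \citet{lm} on matrices with general margins. To our knowledge, no limit law for $M_n$ was known, even for $\alpha_n=1$.

In Section~\ref{sec:gamma} we find the joint density of finitely many entries of $X$, far into the tails and uniformly over $\theta_n\ge\theta_0$, where $\theta_0$ is an absolute constant; see Theorem~\ref{thm:local}. As in the enumeration work behind the formula of \citet{cm}, we start from Fourier inversion in $2n-1$ variables. Each variable loses a fraction of order $1/\theta_n$ of its mass to oscillation, so that for $\alpha_n\to0$ we cannot afford to take absolute values in the main term. We center the integral at a self-consistent pair of complex densities and estimate the remaining interaction by its moments. For positive measures, such centering is the familiar step in Laplace approximations for mean-field models, as in \citet{bolthausen}. We separate rows from columns by the power series behind the Cauchy identity for symmetric functions. The same series connects weighted magic squares with random matrix moments in \citet{nps}.

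Section~\ref{sec:max} deals with $M_n$. If $\theta_n\to\infty$, at any rate, the limit is Gumbel and the largest entries form a Poisson process; see Theorem~\ref{thm:gumbel}. Within this range, the constants of the independent gamma array can be used exactly when $\theta_n/\log^2n\to\infty$, by Corollary~\ref{cor:iid}. In particular $nM_n-2\log n\convd G$ in the uniform case. When $\theta_n$ is of order $\log n$, $M_n$ tends to a constant in $(0,1)$ along suitable subsequences, and at slower rates it tends to $1$; see Corollary~\ref{cor:size}. If $\theta_n\ge\theta_0$ has a finite limit, the limit law is Weibull, by Theorem~\ref{thm:weibull}. We have not computed $\theta_0$, and the range $1<\theta_n<\theta_0$ remains open.

\section{Triangular array of Gamma random variables with given row and column sums}\label{sec:gamma}

We write $\alpha=\alpha_n$, $\theta=n\alpha$ and $\eps=\theta^{-1/2}$. The Gamma$(\alpha,1)$ density is $g_\alpha$, and the standard normal density is $\phi$. We assume $\theta\ge\theta_0$, where the absolute constant $\theta_0$ will be increased finitely many times. In this section the constants $C$ and those implied by $O(\cdot)$ are absolute. The constants $C_k$ and $O_k(\cdot)$, the terms $o(1)$ as $n\to\infty$, and the meaning of ``large $n$'' may depend on a fixed integer $k$, but not on $\alpha$. The constant $\theta_0$ does not depend on $k$.

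The Laplace transform of the row and column sums of a gamma array is a product of factors $(1+s+t)^{-\alpha}$. We first separate $s$ from $t$. On the complex space $\ell^2$, with its usual norm, we use the \emph{bilinear} pairing $\la z,z'\ra=\sum_lz_lz'_l$. For $|a|<1$ let
$$F(a)=\big(\sqrt{\theta/l}\;a^l\big)_{l\ge1},\qquad\text{so that}\qquad \la F(a),F(a')\ra=-\theta\log(1-aa').$$
If $s$ and $t$ have real parts larger than $-1/2$, then
\begin{equation}\label{eq:cauchy}
(1+s+t)^{-\alpha}=(1+s)^{-\alpha}(1+t)^{-\alpha}
\exp\Big\{\frac1n\Big\la F\Big(\frac s{1+s}\Big),F\Big(\frac t{1+t}\Big)\Big\ra\Big\}.
\end{equation}

Next we choose a coordinate in which $|1+\ii u|^{-\theta}$ is exactly Gaussian. Let
$$\psi(x)=\operatorname{sgn}(x)\sqrt{e^{x^2}-1}=x\Big(\int_0^1e^{tx^2}dt\Big)^{1/2}.$$
This function is smooth and odd, it is convex on $[0,\infty)$, and $1\le\psi'(x)\le e^{x^2}$. Its inverse $\chi$ satisfies $\chi(u)^2=\log(1+u^2)$. As $\chi$ is odd, increasing, and subadditive on $[0,\infty)$,
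\begin{equation}\label{eq:chi}
|\chi(u)+\chi(u')|\le2|\chi(u+u')|,\qquad u,u'\in\mathbb R.
\end{equation}
For real $\sigma$ and $-1/4\le\xi<1$, put $u=\psi(\eps\sigma)$ and
$$w(\sigma)=\ii u-\log(1+\ii u),\qquad
\rho_0(\sigma)=\frac{e^{\theta w(\sigma)}\psi'(\eps\sigma)}{\sqrt{2\pi}},\qquad
a_\xi(\sigma)=\frac{\xi+\ii u}{1+\ii u}.$$
Then $\theta w(\sigma)=-\sigma^2/2+\ii\theta(u-\arctan u)$, and
\begin{equation}\label{eq:normF}
\|F(a_\xi(\sigma))\|^2=\sigma^2-\theta\log(1-\xi^2).
\end{equation}
Moreover,
\begin{equation}\label{eq:rho0}
\rho_0(\sigma)=\phi(\sigma)\big\{1+\ii\eps\sigma^3/3+O(\eps^2e^{\sigma^2/8})\big\}.
\end{equation}
For $|\eps\sigma|\le1$ this is Taylor's formula. For $|\eps\sigma|>1$ it follows from $|\rho_0|\le\phi\, e^{\eps^2\sigma^2}$ and $1<\eps^2\sigma^2$.

Let $f(\sigma)=F(a_0(\sigma))$ and $\tilde f(\sigma)=f(\sigma)-(\ii\sigma,0,0,\ldots)$. With $x=\eps\sigma$ we have, on the whole line,
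$$|a_0|^2=1-e^{-x^2},\qquad a_0=\ii x+O(x^2),\qquad a_0=\ii x+x^2+O(|x|^3).$$
The coordinates of $f$ after the first have squared norm $\theta(x^2-1+e^{-x^2})\le\theta x^4/2$. Hence
\begin{equation}\label{eq:f}
\|f(\sigma)\|=|\sigma|,\qquad \|\tilde f(\sigma)\|\le C\eps\sigma^2,\qquad \tilde f_1(\sigma)=\eps\sigma^2+O(\eps^2|\sigma|^3).
\end{equation}

The first lemma provides the two complex densities at which we shall center, one for the rows and one for the columns.

\begin{lemma}\label{lem:fixed}
There are real vectors $A,B\in\ell^2$ and a real number $\kappa$, all $O(\eps)$ and depending only on $\theta$, and numbers $Z_1,Z_2=1+O(\eps)$, such that
$$\rho_1=Z_1^{-1}e^{\la\tilde f,B\ra+\ii\kappa\sigma}\rho_0\qquad\text{and}\qquad\rho_2=Z_2^{-1}e^{\la A,f\ra}\rho_0$$
have integral $1$ and satisfy
\begin{gather}
\int\sigma\rho_1\,d\sigma=0,\qquad\int\tilde f\rho_1\,d\sigma=A,\qquad\int f\rho_2\,d\sigma=B,\label{eq:fixed}\\
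|\rho_1-\phi|+|\rho_2-\phi|\le C\eps e^{-\sigma^2/4}.\label{eq:near}
\end{gather}
Uniformly in $|a|<1$,
\begin{equation}\label{eq:field}
\la F(a),A\ra=a-\tfrac12a^2+O(\eps),\qquad\la F(a),B\ra=-a-\tfrac12a^2+O(\eps),
\end{equation}
and both functions are Lipschitz in $a$ with constant $C\sqrt\theta$.
\end{lemma}
\textbf{Proof.} Let $(A,\kappa)$ range over the open unit ball of the complex space $\ell^2\times\mathbb C$. Define in turn $\rho_2$, $B=\int f\rho_2$ and $\rho_1$, with $Z_2$ and $Z_1$ as normalising constants. By \eqref{eq:rho0} and \eqref{eq:f},
$$Z_2=e^{-A_1^2/2}+O(\eps),\quad\|B\|\le C,\quad Z_1=e^{-\kappa^2/2}+O(\eps),\quad\int\sigma\rho_1=\ii\kappa+O(\eps).$$
So the map
$$(A,\kappa)\mapsto\Big(\int\tilde f\rho_1,\ \kappa+\ii\int\sigma\rho_1\Big)$$
is well defined, holomorphic and $O(\eps)$ on the ball. By Cauchy's estimate, it is a contraction of the closed ball of radius $1/2$ when $\theta_0$ is large. Replacing $\sigma$ by $-\sigma$ conjugates $\rho_0$, $f$, $\tilde f$ and $\ii\sigma$. Hence a real point has a real image and gives a real $B$. The fixed point is therefore real and $O(\eps)$, and it satisfies \eqref{eq:fixed}. We obtain successively \eqref{eq:near} for $\rho_2$, the bound $B=O(\eps)$, and \eqref{eq:near} for $\rho_1$.

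Now \eqref{eq:f} gives $A_1=\eps+O(\eps^2)$, and thus $\la A,f\ra=\ii\eps\sigma+O(\eps^2(1+\sigma^2))$. Therefore
$$\rho_2=\phi\,\big\{1+\ii\eps(\sigma+\sigma^3/3)+O(\eps^2e^{\sigma^2/4})\big\}.$$
It follows that $\int\sigma\rho_2=2\ii\eps+O(\eps^2)$ and $B_1=\int(\ii\sigma+\tilde f_1)\rho_2=-\eps+O(\eps^2)$.

We have $\theta a_0^2=-\sigma^2+O(\eps|\sigma|^3)$. Also $\sum_{l\ge3}|a_0|^l/l\le C|x|^3$. This is clear for $|x|\le1$, and for $|x|>1$ the sum is at most $-\log(1-|a_0|)\le\log2+x^2$. So, uniformly in $|a|<1$,
$$\la F(a),f(\sigma)\ra=\sqrt\theta\,af_1(\sigma)-\tfrac12a^2\sigma^2+O(\eps|\sigma|^3).$$
Since $A=\int f\rho_1$ and $B=\int f\rho_2$, integration gives \eqref{eq:field}. Finally, the derivative of $\la F(a),f(\sigma)\ra$ in $a$ has modulus at most $\theta|a_0|/(1-|a_0|)\le2\sqrt\theta\,|\sigma|e^{\eps^2\sigma^2}$, which gives the Lipschitz bound. \qed

Fix $k\ge1$ and let $m=n-k$. The next integral will be the contribution of $m$ rows and $m$ columns to the inversion formula. For $z,z'\in\ell^2$, let
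$$I(z,z')=\int_{\mathbb R^{2m}}\exp\Big\{\frac1n\Big\la z+\sum_{i=1}^mf(\sigma_i),\,z'+\sum_{j=1}^mf(\tau_j)\Big\ra\Big\}
\frac{\delta(\sum_i\sigma_i)}{\psi'(\eps\sigma_1)}\prod_{i=1}^m\rho_0(\sigma_i)\rho_0(\tau_i)\,d\sigma\,d\tau .$$
The delta function means that we put $\sigma_m=-\sigma_1-\cdots-\sigma_{m-1}$ and integrate over the other variables.

\begin{proposition}\label{prop:bulk}
Let $R=\|z\|+\|z'\|$. For large $n$, the integral of the modulus of the integrand in $I(z,z')$ is at most $C^ne^{CR^2/n}$. Further, $I(0,0)\ne0$ and
\begin{equation}\label{eq:bulk}
\Big|e^{-\la z,B\ra-\la A,z'\ra}\frac{I(z,z')}{I(0,0)}-1\Big|\le C_k\frac{1+R}{\sqrt n}\,e^{CR^2/n}.
\end{equation}
\end{proposition}
\textbf{Proof.} \emph{A bound on the modulus.} Let $V=\sum\sigma_i^2+\sum\tau_j^2$, $u_i=\psi(\eps\sigma_i)$ and $u_j'=\psi(\eps\tau_j)$. On the hyperplane $\sum\sigma_i=0$, inequality \eqref{eq:chi} gives
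$$\prod_{i,j\le m}|1+\ii u_i+\ii u_j'|^{-\alpha}\le\exp\Big\{-\frac1{8n}\sum_{i,j\le m}(\sigma_i+\tau_j)^2\Big\}=e^{-mV/(8n)}.$$
By \eqref{eq:cauchy}, \eqref{eq:f} and the bounds on $\psi'$, the integrand of $I(z,z')$ therefore has modulus at most
\begin{equation}\label{eq:modulus}
\exp\Big\{-\frac{mV}{8n}+\eps^2V+R\sqrt{V/n}+\frac{R^2}n\Big\}\le\exp\Big\{-\frac V{10}+\frac{CR^2}n\Big\}.
\end{equation}
This proves the first assertion.

\emph{Centering.} Put
$$S=\sum_{i=1}^m(\tilde f(\sigma_i)-A),\quad T=\sum_{j=1}^m(f(\tau_j)-B),\quad
\zeta=\frac{z-kA}{\sqrt n},\quad\zeta'=\frac{z'-kB}{\sqrt n},$$
and let $\varrho=\|\zeta\|+\|\zeta'\|$ and $U=\la\zeta+S/\sqrt n,\ \zeta'+T/\sqrt n\ra$. On the hyperplane, $\sum f(\sigma_i)=\sum\tilde f(\sigma_i)$, and the exponent in $I(z,z')$ equals
$$U+\sum_i\big(\la\tilde f(\sigma_i),B\ra+\ii\kappa\sigma_i\big)+\sum_j\la A,f(\tau_j)\ra+\la z,B\ra+\la A,z'\ra-n\la A,B\ra.$$
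Define the linear functional
$$\cL[\Phi]=\sqrt{2\pi n}\int\Phi\,\frac{\delta(\sum_i\sigma_i)}{\psi'(\eps\sigma_1)}\prod_{i=1}^m\rho_1(\sigma_i)\rho_2(\tau_i)\,d\sigma\,d\tau,$$
and let $J(\zeta,\zeta')=\cL[e^U]$. Then
\begin{equation}\label{eq:IJ}
I(z,z')=\frac{(Z_1Z_2)^me^{-n\la A,B\ra}}{\sqrt{2\pi n}}\;e^{\la z,B\ra+\la A,z'\ra}J(\zeta,\zeta'),
\end{equation}
and the same identity holds between the integrands. By \eqref{eq:modulus}, $J$ is entire. We shall prove that
\begin{equation}\label{eq:aim}
|J(\zeta,\zeta')|\le Ce^{C\varrho^2}\qquad\text{and}\qquad|J(0,0)|\ge\tfrac12.
\end{equation}
Cauchy's estimate then gives $|J(\zeta,\zeta')-J(0,0)|\le C\varrho\, e^{C\varrho^2}$. Since $\varrho\le(R+2k)/\sqrt n$, \eqref{eq:bulk} follows from \eqref{eq:IJ}.

To prove \eqref{eq:aim}, we expand $e^U$ up to order $p_0=\lfloor n/4\rfloor$. Let $L\ge1$ be a constant to be chosen, and assume that $L\eps$ is smaller than a sufficiently small absolute constant. Until $L$ is chosen, the constants $C$ do not depend on it.

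\emph{The terms of order less than $p_0$.} For real $\lambda$ let $\bar\lambda=\min(|\lambda|,1)$, and put
$$\mu_d(\lambda)=\Big\|\int(\tilde f-A)^{\otimes d}e^{\ii\lambda\sigma}\rho_1\,d\sigma\Big\|,\qquad d\ge0,$$
with the Hilbert norm on tensor powers. The densities $\rho_1$ and $\phi$ have the same mass and the same mean. So \eqref{eq:near} gives
$$\mu_0(\lambda)\le e^{-\lambda^2/2}+C\eps\bar\lambda^2\le e^{-\bar\lambda^2/4}.$$
Also $\int\mu_0^2\,d\lambda\le C$ by Plancherel's theorem. Splitting the integral at $|\lambda|=1$, we get
\begin{equation}\label{eq:mu0}
\sqrt n\int\mu_0(\lambda)^{n/4}d\lambda\le C.
\end{equation}
By \eqref{eq:fixed}, $\mu_1(0)=0$. Since $\|\tilde f-A\|\le C\eps(1+\sigma^2)$, it follows that for $0<t\le L$,
\begin{equation}\label{eq:mud}
\sum_{d\ge1}\mu_d(\lambda)\frac{t^d}{d!}\le C\eps t\bar\lambda+C\eps^2t^2\le\frac{\bar\lambda^2}{16}+C\eps^2t^2.
\end{equation}

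Let $1\le p<p_0$, and define
\begin{align*}
\mathsf S_p(\lambda)&=\int(\zeta+S/\sqrt n)^{\otimes p}\,\frac{e^{\ii\lambda\sum\sigma_i}}{\psi'(\eps\sigma_1)}\prod_i\rho_1(\sigma_i)\,d\sigma,\\
\mathsf T_p&=\int(\zeta'+T/\sqrt n)^{\otimes p}\prod_j\rho_2(\tau_j)\,d\tau.
\end{align*}
Expand the tensor power in $\mathsf S_p$. Consider a term which contains $\zeta$ exactly $d_0$ times and the $i$th summand of $S$ exactly $d_i$ times. Its integral factorises, up to a permutation of tensor factors, and has norm at most
$$n^{-p/2}(\sqrt n\|\zeta\|)^{d_0}\Big(\int\|\tilde f-A\|^{d_1}|\rho_1|\Big)\prod_{i=2}^m\mu_{d_i}(\lambda).$$
There are $p!/(d_0!\cdots d_m!)$ such terms. At least $n/2$ of $d_2,\ldots,d_m$ vanish, so we may take out a factor $\mu_0^{n/2}$ and bound the other factors $\mu_0$ by $1$. Multiply by $t^{d_0+\cdots+d_m-p}=1$, and enlarge the sum to all nonnegative $d_0,\ldots,d_m$. By \eqref{eq:mud}, for $0<t\le L$,
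\begin{align*}
\|\mathsf S_p(\lambda)\|&\le\frac{C\,p!}{(t\sqrt n)^p}\,\mu_0^{n/2}\exp\big\{t\sqrt n\|\zeta\|+n\bar\lambda^2/16+Cn\eps^2t^2\big\}\\
&\le\frac{C\,p!}{(t\sqrt n)^p}\,\mu_0^{n/4}\exp\big\{t\sqrt n\|\zeta\|+Cn\eps^2t^2\big\}.
\end{align*}
Since $\int\rho_2=1$ and $\int(f-B)\rho_2=0$, the same expansion gives, for $0<t'\le1$,
$$\|\mathsf T_p\|\le\frac{p!}{(t'\sqrt n)^p}\exp\big\{t'\sqrt n\|\zeta'\|+Cnt'^2\big\}.$$
Fourier inversion in the variable $\sum\sigma_i$ gives $\cL[U^p]=\sqrt{n/(2\pi)}\int\la\mathsf S_p(\lambda),\mathsf T_p\ra\,d\lambda$. Take $t=L\sqrt{p/n}$ and $t'=\sqrt{p/n}$. Using \eqref{eq:mu0}, $p!\le p^p$ and $L\sqrt p\,\varrho\le p+L^2\varrho^2$, we obtain
\begin{equation}\label{eq:terms}
\frac{|\cL[U^p]|}{p!}\le C\,(C/L)^p\,e^{L^2\varrho^2},\qquad1\le p<p_0.
\end{equation}
For $p=0$, replace $\lambda$ by $\lambda/\sqrt n$ in the same inversion formula. Taylor's formula and the bounds on $\mu_0$ give
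\begin{equation}\label{eq:zero}
\cL[1]=\Big(\int\sigma^2\rho_1\Big)^{-1/2}\int\frac{\rho_1(\sigma)}{\psi'(\eps\sigma)}\,d\sigma+o(1)=1+O(\eps)+o(1).
\end{equation}

\emph{The remainder.} Taylor's formula gives
$$\Big|e^U-\sum_{p<p_0}\frac{U^p}{p!}\Big|\le\frac{|U|^{p_0}}{p_0!}\,(1+|e^U|).$$
For large $n$ we have $R^2/n\le2\varrho^2+1$ and $R\le n+R^2/n$. Hence \eqref{eq:near}, \eqref{eq:modulus} and \eqref{eq:IJ} show that, on the hyperplane,
$$(1+|e^U|)\prod_i|\rho_1(\sigma_i)\rho_2(\tau_i)|\le C^ne^{C\varrho^2-V/10}.$$
Apply $x^{p_0}\le p_0!\,t^{-p_0}e^{tx}$ to the norms of the two vectors in $U$, with $t=L\sqrt n$ and $t=\sqrt n$ respectively. This gives
$$\frac{|U|^{p_0}}{p_0!}\le L^{-p_0}\exp\big\{L\|S\|+\|T\|+L\sqrt n\,\varrho\big\}\le L^{-p_0}\exp\big\{Cn+V/20+L^2\varrho^2\big\},$$
by \eqref{eq:f} and the smallness of $L\eps$. The remainder thus contributes at most
\begin{equation}\label{eq:rem}
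C^nL^{-p_0}e^{(C+L^2)\varrho^2}
\end{equation}
to $|J|$. Choose $L$ so large that, at $\varrho=0$ and for large $n$, the bounds \eqref{eq:terms} and \eqref{eq:rem} have sum at most $1/4$. Then choose $\theta_0$ so that $L\eps$ is small enough. Together with \eqref{eq:zero}, this proves \eqref{eq:aim}. \qed

We return to the matrix. A \emph{line} is a row or a column, and a cell is identified with the pair of lines through it. We call the first $k$ rows and the first $k$ columns \emph{marked}. Let $H\subset\{1,\ldots,k\}^2$ be a set of cells, and let $y=(y_{ij})_{(i,j)\in H}$ have positive coordinates. For a line $v$, let $k_v$ be the number of cells of $H$ in $v$, and let $y_v$ be the sum of the $y_{ij}$ over these cells. We assume that every $y_v<\theta$, and put
\begin{equation}\label{eq:omega}
\theta_v=\theta-k_v\alpha,\qquad\xi_v=\frac{y_v-k_v\alpha}{\theta_v},\qquad
\omega_v=(1-\xi_v)^{\theta_v-1}e^{\theta_v\xi_v}=e^{\xi_v-(\theta_v-1)\Lambda(\xi_v)},
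\end{equation}
where $\Lambda(\xi)=-\log(1-\xi)-\xi\ge0$. For large $n$ we have $-1/4\le\xi_v<1$.

Place independent Gamma$(\alpha,1)$ variables in the cells outside $H$. Their line sums, with the last column sum omitted as redundant, have a density $W_H(b)$. We use the following version of it. The entries of the last row and column are nonconstant affine functions of the other entries once $b$ is given, and $W_H(b)$ is the integral of $\prod_{(i,j)\notin H}g_\alpha(y_{ij})$ over those other entries. Provided $W_\emptyset(\theta,\ldots,\theta)$ is finite, $X$ is well defined, and by Fubini's theorem the density of $(\theta X_{ij})_{(i,j)\in H}$ at $y$ is
\begin{equation}\label{eq:ratio}
\prod_{(i,j)\in H}g_\alpha(y_{ij})\cdot\frac{W_H(b)}{W_\emptyset(\theta,\ldots,\theta)},\qquad b_v=\theta-y_v.
\end{equation}

\begin{lemma}\label{lem:inversion}
For large $n$, $W_H$ is finite and continuous. With $b$ as in \eqref{eq:ratio},
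\begin{equation}\label{eq:inversion}
W_H(b)=K\prod_v\omega_v\int_{\mathbb R^{2k}}I(z,z')\exp\Big\{-\alpha\sum_vk_vw(\sigma_v)-\frac1n\sum_{(v,v')\in H}\la F_v,F_{v'}\ra\Big\}\prod_v\rho_0(\sigma_v)\,d\sigma_v .
\end{equation}
Here $v$ runs over the marked lines, $F_v=F(a_{\xi_v}(\sigma_v))$, and $z$ and $z'$ are the sums of $F_v$ over the marked rows and the marked columns respectively. The constant $K>0$ depends only on $n$, $k$ and $\alpha$.
\end{lemma}
\textbf{Proof.} Attach a variable $s_v$ to every line, and consider
$$\Phi(s)=\exp\Big\{\sum_vb_vs_v\Big\}\prod_{(v,v')\notin H}(1+s_v+s_{v'})^{-\alpha},\qquad \operatorname{Re}s_v=\frac{\xi_v}{1-\xi_v}\ge-\frac15 .$$
For unmarked lines $\xi_v=0$. The Laplace inversion integral for $W_H(b)$ is $(2\pi)^{1-2n}\int\Phi$, taken over the imaginary parts, with the variable of the last column set to $0$.

The function $\Phi$ is invariant under the shift which adds $\ii t$ to all row variables and subtracts it from all column variables. Suppose that a smooth function $\ell$ has positive derivative $\dot\ell$ along the shift and runs from $-\infty$ to $\infty$ on every orbit. Integrating first along the orbits shows that $\int\Phi\,\delta(\ell)\dot\ell$ does not depend on $\ell$, and likewise for $|\Phi|$. In the inversion integral, $\ell$ is minus the imaginary part of the last column variable. We take instead $\ell=\sum_i\chi(\operatorname{Im}s_i)$, the sum being over the $m$ unmarked rows. By symmetry, $\dot\ell=\sum_i\chi'(\operatorname{Im}s_i)$ may be replaced by $m$ times its first term.

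Now substitute $1+s_v=(1+\ii\psi(\eps\sigma_v))/(1-\xi_v)$ for every line. Then $s_v/(1+s_v)=a_{\xi_v}(\sigma_v)$. Since $b_v=\theta_v(1-\xi_v)$,
$$(1+s_v)^{-\theta_v}e^{b_vs_v}\,d\operatorname{Im}s_v=\sqrt{2\pi}\,\eps\,\omega_v\,e^{-\alpha k_vw(\sigma_v)}\rho_0(\sigma_v)\,d\sigma_v .$$
By \eqref{eq:cauchy}, the inversion integral becomes the right side of \eqref{eq:inversion}. For large $n$ it converges absolutely, by \eqref{eq:normF} and the first assertion of Proposition~\ref{prop:bulk}.

Inversion identifies a density only almost everywhere, so it remains to prove that $W_H$ is continuous. Let $b^{(j)}\to b$. The integrands defining $W_H(b^{(j)})$ have supports in a common bounded set and converge almost everywhere. If $\alpha\ge1$, they are bounded and we are done. If $\alpha<1$, choose $p>1$ such that $\alpha'=1-p(1-\alpha)\ge\alpha/2$. After doubling $\theta_0$, the absolute convergence just proved applies to $\alpha'$, with all real parts zero. So the function $W_H$ for the shape $\alpha'$ is bounded almost everywhere, and by Fatou's lemma everywhere. The $p$th power of the integrand for $\alpha$ is at most a constant times the integrand for $\alpha'$. Our integrands are therefore bounded in $L^p$, and their integrals converge. \qed

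For $-1/4\le\xi<1$ define
\begin{equation}\label{eq:hdef}
h_{\rm r}(\xi)=\frac{\int e^{\la F(a_\xi),B\ra}\rho_0\,d\sigma}{\int e^{\la F(a_0),B\ra}\rho_0\,d\sigma},\qquad
h_{\rm c}(\xi)=\frac{\int e^{\la F(a_\xi),A\ra}\rho_0\,d\sigma}{\int e^{\la F(a_0),A\ra}\rho_0\,d\sigma}.
\end{equation}
These functions depend only on $\theta$, and they are real by the symmetry $\sigma\mapsto-\sigma$. By Lemma~\ref{lem:fixed} they are Lipschitz with constant $C\sqrt\theta$, so they extend to $\xi=1$. Since $|a_\xi(\sigma)-\xi|\le2\eps|\sigma|$, \eqref{eq:rho0} and \eqref{eq:field} give
\begin{equation}\label{eq:h}
h_{\rm r}(\xi)=e^{-\xi-\xi^2/2}+O(\eps),\qquad h_{\rm c}(\xi)=e^{\xi-\xi^2/2}+O(\eps),
\end{equation}
and the denominators in \eqref{eq:hdef} are $1+O(\eps)$. In particular, both functions lie between two positive absolute constants. We write $h_v=h_{\rm r}$ if $v$ is a row and $h_v=h_{\rm c}$ if $v$ is a column.

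\begin{theorem}\label{thm:local}
There is an absolute constant $\theta_0$ with the following property. Fix $k$ and $H\subset\{1,\ldots,k\}^2$. For large $n$ and $n\alpha\ge\theta_0$, the weight \eqref{eq:model} is integrable, and the joint density of $(\theta X_{ij})_{(i,j)\in H}$ at $y$ equals
$$\prod_{(i,j)\in H}g_\alpha(y_{ij})\cdot\Big[(1+o(1))\prod_v\omega_vh_v(\xi_v)+O_k\big(e^{-\sqrt n/2}\big)\Big],$$
the inner product being over the marked lines. The error terms are uniform in $\alpha\ge\theta_0/n$ and in all $y$ with every $y_v<\theta$.
\end{theorem}
\textbf{Proof.} Integrability follows from Lemma~\ref{lem:inversion} with $H=\emptyset$. Divide the integrand in \eqref{eq:inversion} by $I(0,0)$, and write the result as
$$E\cdot e^{\la z,B\ra+\la A,z'\ra}\prod_v\rho_0(\sigma_v).$$
The middle factor is bounded by $C_k$, by \eqref{eq:field}. For $\xi\ge-1/4$ we have $-\log(1-\xi^2)\le C\Lambda(\xi)$, so \eqref{eq:normF} gives $\|F_v\|^2\le\sigma_v^2+C\theta\Lambda(\xi_v)$. Also $\operatorname{Re}\alpha w(\sigma)=-\sigma^2/(2n)$, and $\alpha w(\sigma)\to0$ uniformly in $\alpha$ for bounded $\sigma$. Proposition~\ref{prop:bulk} therefore shows that
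\begin{equation}\label{eq:E}
|E|\le C_k\exp\Big\{\frac{C_k}n\sum_v\big(\sigma_v^2+\theta\Lambda(\xi_v)\big)\Big\}.
\end{equation}
It also shows that $E\to1$ uniformly when the $\sigma_v$ stay bounded and all $\theta\Lambda(\xi_v)\le\sqrt n$.

Suppose first that all $\theta\Lambda(\xi_v)\le\sqrt n$. By dominated convergence, replacing $E$ by $1$ changes the integral by $o(1)$, uniformly. The integral then becomes the product of the numerators in \eqref{eq:hdef} at the points $\xi_v$, and this product is bounded away from $0$. For $H=\emptyset$ we get the product of the denominators in the same way. So the ratio in \eqref{eq:ratio} is $(1+o(1))\prod_v\omega_vh_v(\xi_v)$.

Suppose next that some $\theta\Lambda(\xi_v)>\sqrt n$. For large $n$ we have $\theta_v-1-C_k\theta/n\ge\theta/2$ for every $v$. By \eqref{eq:omega} and \eqref{eq:E}, both the ratio in \eqref{eq:ratio} and $\prod_v\omega_vh_v(\xi_v)$ are $O_k(e^{-\sqrt n/2})$. \qed

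\section{Maximum of entries of Dirichlet matrices on the Birkhoff polytope with increasing dimension}\label{sec:max}

Let $Q_n(x)=P[X_{11}>x]$. Put $\theta_*=\theta-\alpha$, and for $\alpha\le y<\theta$ let
$$\xi=\xi(y)=\frac{y-\alpha}{\theta_*},\qquad\omega(\xi)=(1-\xi)^{\theta_*-1}e^{\theta_*\xi},\qquad
q_*(y)=g_\alpha(y)\,\omega(\xi)^2h_{\rm r}(\xi)h_{\rm c}(\xi).$$
Theorem~\ref{thm:local} for a single cell gives, uniformly in $1/n\le x\le1$,
\begin{equation}\label{eq:tail}
Q_n(x)=(1+o(1))\int_{\theta x}^\theta q_*(y)\,dy+O\big(e^{-\sqrt n/2}\big).
\end{equation}
So the constraints change the tail of a single entry. The next result says that, once this change is accounted for, the largest entries behave as if they were independent.

\begin{proposition}\label{prop:poisson}
Assume that $n\alpha_n\ge\theta_0$ for all large $n$. Then the points $n^2Q_n(X_{ij})$, $1\le i,j\le n$, converge in distribution to a Poisson process of unit rate on $[0,\infty)$. In particular, if $n^2Q_n(x_n)\to t\in[0,\infty)$, then $P[M_n\le x_n]\to e^{-t}$.
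\end{proposition}
\textbf{Proof.} Each point is uniform on $(0,n^2)$. Let $D$ be a finite union of bounded intervals in $[0,\infty)$, of total length $|D|>0$, and let $N$ be the number of points in $D$. Put
$$D_n=\{y\in(0,\theta):n^2Q_n(y/\theta)\in D\}.$$
Almost surely each row has an entry larger than $1/n$. Hence $Q_n(1/n)\ge1/n$, and $D_n\subset(\alpha,\theta)$ for large $n$. By Theorem~\ref{thm:local}, $\int_{D_n}q_*\sim|D|n^{-2}$.

Let $H$ be a set of $k$ cells. Permuting rows and columns, we may assume $H\subset\{1,\ldots,k\}^2$. If no two of the cells share a line, the main term in Theorem~\ref{thm:local} is $\prod q_*(y_{ij})$. Thus
\begin{equation}\label{eq:joint}
P[\theta X_{ij}\in D_n\text{ for all }(i,j)\in H]\sim|D|^kn^{-2k}.
\end{equation}

For general $H$, let all $y_{ij}\ge\alpha$, and consider a line $v$ with $k_v\ge1$. With $\beta=\theta_*/\theta_v\ge1$ we have $\xi_v=\beta\sum\xi(y_{ij})$, the sum being over the cells of $H$ in $v$. Since $\Lambda(\xi)=\sum_{l\ge2}\xi^l/l$, we get $\Lambda(\xi_v)\ge\beta^2\sum\Lambda(\xi(y_{ij}))$. Also
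$$\beta^2(\theta_v-1)-(\theta_*-1)=(\beta-1)(\beta\theta_v-\beta-1)\ge0,$$
because $\theta_v\ge2$. By \eqref{eq:omega}, $\omega_v\le e\prod\omega(\xi(y_{ij}))$. Lines with $k_v=0$ contribute the factor $1$. So the main term in Theorem~\ref{thm:local} is at most $C_k\prod q_*(y_{ij})$, and the probability in \eqref{eq:joint} is $O(n^{-2k})$ for every $H$, with a constant depending on $k$ and $D$.

Among the ordered $k$-tuples of distinct cells, only $O_k(n^{2k-1})$ have two cells in one line. The $k$th factorial moment of $N$ therefore tends to $|D|^k$, for every $k$. Hence $EN\to|D|$ and $P[N=0]\to e^{-|D|}$. By Kallenberg's criterion \citep[Proposition 3.22]{resnick}, these two limits for all such $D$ imply convergence to the Poisson process. Finally, the events $\{X_{ij}>x_n\}$ and $\{Q_n(X_{ij})<Q_n(x_n)\}$ agree almost surely, which gives the last assertion. \qed

We first let $n\alpha_n\to\infty$. A single equation gives the centering at all rates. For $\alpha<y<\theta$, with $\xi=(y-\alpha)/(\theta-\alpha)$ as above, define
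\begin{equation}\label{eq:qr}
q(y)=\frac{y^{\alpha-1}e^{-y}}{\Gamma(\alpha)}\,(1-\xi)^{2(\theta-\alpha-1)}e^{2(y-\alpha)-\xi^2},\qquad
r(y)=(y-\alpha)\Big(\frac1y+\frac2{\theta-y}\Big).
\end{equation}
We put $q(y)=0$ for $y\ge\theta$.

\begin{theorem}\label{thm:gumbel}
Assume that $n\alpha_n\to\infty$. For large $n$, the equation $n^2q(y)=r(y)$ has a unique root $d_n$ in $(\alpha_n,n\alpha_n)$. With $c_n=1/r(d_n)$,
$$\frac{n\alpha_nM_n-d_n}{c_n}\convd G.$$
Moreover, the points $(n\alpha_nX_{ij}-d_n)/c_n$ converge in distribution on $(-\infty,\infty]$ to a Poisson process with intensity $e^{-x}dx$.
\end{theorem}
\textbf{Proof.} By \eqref{eq:h}, $q_*=(1+o(1))q$ uniformly. In view of \eqref{eq:tail} and Proposition~\ref{prop:poisson}, it is enough to show, for every real $x$, that $d_n+c_nx\in(\alpha,\theta)$ eventually and that
\begin{equation}\label{eq:goal}
n^2\int_{d_n+c_nx}^\theta q(y)\,dy\to e^{-x}.
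\end{equation}
We have
\begin{equation}\label{eq:qg}
q(y)/g_\alpha(y)=\exp\{2\xi-\xi^2-2(\theta_*-1)\Lambda(\xi)\},
\end{equation}
and so
\begin{equation}\label{eq:logder}
-\frac{q'(y)}{q(y)}=\frac{y-\alpha+1}y+\Big(1-\frac1{\theta_*}\Big)\frac{2\xi}{1-\xi}-\frac{2(1-\xi)}{\theta_*}.
\end{equation}
The first term on the right is at least $\min(1,1/\alpha)$, which exceeds $2/\theta_*$ for large $n$. Thus $q$ is decreasing. On the other hand, $r(y)=1-\alpha/y+2\xi/(1-\xi)$ increases from $0$ to $\infty$. So the root $d_n$ exists and is unique.

Fix $t\ge1$, and let $y=\alpha+t\sqrt{1+\alpha}$. Then $y/\theta\to0$ and $\theta_*\xi^2=t^2(1+\alpha)/\theta_*\to0$, so $q(y)\sim g_\alpha(y)$. By Stirling's formula for large $\alpha$, and $\Gamma(\alpha)\sim1/\alpha$ for small $\alpha$, there is $c(t)>0$ such that
$$g_\alpha(y)\ge c(t)\frac{\min(\alpha,1)}{\sqrt{1+\alpha}}\qquad\text{for all }\alpha>0.$$
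Also $r(y)\le2t/\sqrt{1+\alpha}$ for large $n$. Hence $n^2q(y)/r(y)\to\infty$, and $d_n>y$ eventually. As $t$ is arbitrary, $(d_n-\alpha)/\sqrt{1+\alpha}\to\infty$. It follows that
\begin{equation}\label{eq:scales}
\frac{d_n-\alpha}{c_n}\ge\frac{(d_n-\alpha)^2}{d_n}\to\infty,\qquad\frac{\theta-d_n}{c_n}\ge2(d_n-\alpha)\to\infty.
\end{equation}
So each of $y-\alpha$, $y$ and $\theta-y$ changes by a factor $1+o(1)$ when $y$ moves from $d_n$ by $O(c_n)$. Therefore $c_nr(d_n+c_nt)\to1$, locally uniformly in $t$.

By \eqref{eq:logder},
$$\Big|\frac{q'(y)}{q(y)}+r(y)\Big|\le\Big(\frac2{y-\alpha}+\frac1{\theta_*}\Big)r(y),$$
and the right side is $o(r(y))$ uniformly in $y\ge d_n+c_nx$. Hence $q(d_n+c_nt)/q(d_n)\to e^{-t}$ locally uniformly. Since $r$ increases, this ratio is at most $e^{-t/2}$ for all $t\ge0$ when $n$ is large. As $n^2c_nq(d_n)=1$, dominated convergence gives \eqref{eq:goal}. \qed

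We now compare with the unconditioned array. When $n\alpha_n\to\infty$, there are constants $c_n^0>0$ and $d_n^0$ such that
\begin{equation}\label{eq:iid}
n^2\int_{d_n^0+c_n^0x}^\infty g_{\alpha_n}(y)\,dy\to e^{-x},\qquad x\in\mathbb R.
\end{equation}
They normalise the maximum of $n^2$ independent Gamma$(\alpha_n,1)$ variables. Explicit choices in the various regimes are given by \citet{bdm08}. Their existence also follows from the last proof, with $g_\alpha$ and $1-\alpha/y$ in place of $q$ and $r$.

\begin{corollary}\label{cor:iid}
Assume that $n\alpha_n\to\infty$ and $\log^2n/(n\alpha_n)\to\gamma\in[0,\infty]$. Then, with $G(\infty)=1$,
$$P[n\alpha_nM_n\le d_n^0+c_n^0x]\to G(x+\gamma),\qquad x\in\mathbb R.$$
Consequently, when $n\alpha_n\to\infty$, we have $(n\alpha_nM_n-d_n^0)/c_n^0\convd G$ if and only if $n\alpha_n/\log^2n\to\infty$. In particular, for a uniformly distributed doubly stochastic matrix,
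$$nM_n-2\log n\convd G.$$
\end{corollary}
\textbf{Proof.} Let $y=d_n^0+c_n^0x$, with $x$ in a bounded set. Since $n^2\int_\alpha^\infty g_\alpha\to\infty$, we have $y>\alpha$ eventually. The Chernoff bound for the gamma tail and \eqref{eq:iid} give $y-\alpha=O(\sqrt{\alpha\log n}+\log n)$. If $\gamma=0$, it follows that $\theta_*\xi^2=(y-\alpha)^2/\theta_*\to0$.

If $\gamma>0$, then $\theta=O(\log^2n)$, $\alpha\to0$ and $y\to\infty$. The left side of \eqref{eq:iid} is then asymptotic to $n\theta y^{\alpha-1}e^{-y}$. So $y\sim\log n$ and $\theta_*\xi^2\to\gamma$.

Now $\Lambda(\xi)\sim\xi^2/2$ as $\xi\to0$, and $\Lambda(\xi)\ge\xi^2/2$ on $[0,1)$. In all cases, \eqref{eq:qg} gives $q(y)/g_\alpha(y)\to e^{-\gamma}$, locally uniformly in $x$. Since $q\le e\,g_\alpha$, \eqref{eq:tail} and \eqref{eq:iid} give $n^2Q_n(y/\theta)\to e^{-x-\gamma}$, and Proposition~\ref{prop:poisson} applies. The equivalence follows by passing to subsequences. For $\alpha_n=1$, take $c_n^0=1$ and $d_n^0=2\log n$. \qed

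At slower rates the largest entry carries a positive fraction of its row, although its fluctuations are still Gumbel.

\begin{corollary}\label{cor:size}
Assume that $n\alpha_n\to\infty$ and $n\alpha_n/\log n\to\eta\in[0,\infty)$. If $\eta>0$, then $M_n$ converges in probability to the unique root in $(0,1)$ of
$$-2\log(1-x)-x=1/\eta.$$
If $\eta=0$, then $n^{1/(2n\alpha_n-1)}(1-M_n)\to e^{-1/2}$ in probability.
\end{corollary}
\textbf{Proof.} Let $\xi=\xi(d_n)$, so that $1-d_n/\theta=(1-1/n)(1-\xi)$. By Theorem~\ref{thm:gumbel} and \eqref{eq:scales}, $(1-M_n)/(1-\xi)\to1$ in probability. Here $\alpha\to0$, $d_n\to\infty$ and $d_n=\theta\xi+o(1)=O(\log n)$. Thus $g_\alpha(d_n)\sim\alpha e^{-d_n}/d_n$ and $r(d_n)\sim(1+\xi)/(1-\xi)$. Taking logarithms in $n^2q(d_n)=r(d_n)$, we get
$$(2\theta_*-1)\log(1-\xi)+\theta\xi+\log n=O(\log\theta).$$
If $\eta>0$, divide by $\theta$ and note that $-2\log(1-x)-x$ increases strictly from $0$ to $\infty$ on $(0,1)$. If $\eta=0$, the same division shows that $\xi\to1$. Dividing instead by $2\theta_*-1$, we then obtain $\log(1-\xi)=-\log n/(2\theta-1)-1/2+o(1)$. \qed

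Finally we let $n\alpha_n$ stay bounded. For $\theta\ge\theta_0$, with the functions in \eqref{eq:hdef}, put
$$\nu(\theta)=\frac{\theta e^\theta}{2\theta-1}\,h_{\rm r}(1)h_{\rm c}(1).$$
By \eqref{eq:h}, $\nu(\theta)=\frac12e^{\theta-1}\{1+O(\theta^{-1/2})\}$.

\begin{theorem}\label{thm:weibull}
Assume that $\theta_n=n\alpha_n\ge\theta_0$ and $\theta_n\to\theta_\infty<\infty$. Then, for all $t>0$,
$$P\big[(n\,\nu(\theta_n))^{1/(2\theta_n-1)}(1-M_n)>t\big]\to\exp\big(-t^{2\theta_\infty-1}\big).$$
\end{theorem}
\textbf{Proof.} Let $u_n=t\,(n\,\nu(\theta))^{-1/(2\theta-1)}$, which tends to $0$. Uniformly for $\theta(1-u_n)<y<\theta$, we have $g_\alpha(y)\sim\alpha e^{-\theta}/\theta$ and $\omega(\xi)^2\sim e^{2\theta}(1-\xi)^{2\theta_*-2}$. The Lipschitz bound gives $h_{\rm r}(\xi)h_{\rm c}(\xi)\sim h_{\rm r}(1)h_{\rm c}(1)$. Here $1-\xi$ ranges over $(0,nu_n/(n-1))$, and $dy=\theta_*\,d\xi$. So \eqref{eq:tail} gives
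$$n^2Q_n(1-u_n)=(1+o(1))\,n\,\nu(\theta)\,u_n^{2\theta-1-2\alpha}+o(1)\to t^{2\theta_\infty-1},$$
since $\alpha\log u_n\to0$. Proposition~\ref{prop:poisson} completes the proof. \qed

The limit in Theorem~\ref{thm:weibull} is of Weibull type. By the convergence of types theorem, applied along a subsequence on which $n\alpha_n$ converges, we conclude the following. Among sequences with $n\alpha_n\ge\theta_0$, the maximum $M_n$ has a Gumbel limit under some linear normalisation if and only if $n\alpha_n\to\infty$.

\end{document}
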